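\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{xspace}

\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\regular}{\mbox{\sc Regular}\xspace}

\begin{document}

\title{Hardness of Simple Grammar Constraints\\
without Conversion to Greibach Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Katsirelos, Maneth, Narodytska and Walsh proved that the membership
problem for arbitrary context-free grammars reduces to detecting
disentailment of a \CFG constraint over a simple grammar. Their proof
converts the grammar to Greibach form and then relabels it. We give a
short direct proof in which the conversion to Greibach form disappears.
A grammar $G$ in Chomsky form and a string of length $n$ yield a simple
grammar of size $O(|G|^2)$ and a constraint on $2n-1$ variables. If $G$
is already in Greibach form, the construction specializes to their
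relabelling, with size $O(|G|)$ and $n$ variables.
\end{abstract}

\section{Introduction}

Rules about sequences, such as the legal patterns of shifts in a roster,
are conveniently written as automata or grammars. The \regular
constraint of Pesant~\cite{pesant} and the \CFG constraint of
Sellmann~\cite{sellmann} and of Quimper and Walsh~\cite{qw} make such
rules available to a constraint solver. Since deterministic grammars can
be parsed in linear time, one might expect their constraints to be cheap
as well. The main result of Katsirelos, Maneth, Narodytska and
Walsh~\cite{kmnw} is that determinism gives no such advantage. Even for
\emph{simple} grammars, deciding whether the constraint has a solution
is as hard as deciding membership for arbitrary context-free grammars.

Their proof has two parts. The first is the conversion of an arbitrary
grammar to Greibach form, quoted from Blum and Koch~\cite{bk}. The
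second, their Theorem~1, gives each production its own copy of its
leading terminal, producing what is called a left Szilard
grammar~\cite{makinen}. Almost all the work lies in the first part.
Several short proofs of the normal form are
known~\cite{rosenkrantz,er,urbanek}, but all of them have to preserve
the language, and so must bring a letter of the input to the front of
every production. The usual method removes left recursion and then
substitutes productions into one another.

In this paper we use the fact that a reduction need not preserve the
language. Any production can begin with its own \emph{name}, provided
that we know in advance at which positions of the constraint the input
letters fall. For a binary tree read in in-order we do know this, because
leaves and branching nodes alternate. The names thus supply both the
leading terminals and the determinism, and no substitution is needed.
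The resulting proof has two production schemes and one lemma. The only
outside fact that it uses is the conversion to Chomsky form. For a
grammar $G$ in that form it gives a simple grammar of size $O(|G|^2)$,
compared with $O(|G|^3)$ through~\cite{bk}, and uses $2n-1$ variables
for a string of length $n$. We also show how to return to exactly $n$
variables.

Theorem~1 of~\cite{kmnw} follows from the same lemma with its original
bounds. In that special case our grammar is theirs, and we do not claim
to shorten the relabelling itself. What we simplify is the proof of the
full result, for arbitrary grammars (their Corollary~1).

Our ingredients come from the parsing literature. With the names erased,
the production schemes are a form of the left-corner transformation of
Rosenkrantz and Lewis~\cite{rl} (see also Johnson~\cite{johnson}).
Reading the leftmost branch of a tree upwards is also the first step
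in~\cite{rosenkrantz,bk}. Our encoding of trees is, up to labels, the
tetra-tagging of Kitaev and Klein~\cite{kk}, who used its fixed alignment
with the input to build a neural parser. Amini and Cotterell~\cite{ac}
related this encoding to the left-corner and right-corner
transformations. Our contribution is the observation that this alignment
can take the place of the Greibach normal form theorem in the hardness
proof.

\section{Background}

We write a context-free grammar as $G=\langle N,T,P,S\rangle$, listing
its non-terminals, terminals, productions and start symbol. As
in~\cite{kmnw}, right-hand sides and input strings are non-empty. The
language of $G$ is $L(G)$, and its size is
$|G|=\sum_{A\to\alpha\in P}|A\alpha|$. We assume $|N|\leq|G|$. The leaves
of a \emph{parse tree} are terminals and spell its \emph{yield}. Its root
may be any non-terminal. By \emph{parsing} we mean deciding whether
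$s\in L(G)$.

Productions in \emph{Greibach form} have the shape $A\to a\alpha$ with
$a\in T$ and $\alpha\in N^*$. A grammar in this form is \emph{simple} if
no two productions agree on both $A$ and $a$. The next input letter then
determines each step of a leftmost derivation, so simple grammars are
$LL(1)$, deterministic and unambiguous.

Productions in \emph{Chomsky form} have the shape $A\to BC$ or $A\to a$.
Every grammar $G$ can be converted in polynomial time to an equivalent
grammar in Chomsky form with $O(|G|)$ non-terminals and size $O(|G|^2)$;
see~\cite{ll}. One introduces a non-terminal for each terminal, splits
long right-hand sides, and replaces the chain productions $A\to B$ by
giving each non-terminal the non-chain right-hand sides of all those
that it reaches through chains. Left recursion is left in place.

Let $X_1,\ldots,X_m$ be variables with finite domains $D_1,\ldots,D_m$.
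The \emph{solutions} of $\CFG([X_1,\ldots,X_m],G)$ are the strings of
$L(G)$ that lie in the \emph{Cartesian product language}
$D_1D_2\cdots D_m$. The constraint is \emph{disentailed} if there are
none.

\section{Simple Context-Free Grammars}

In this section we build a simple grammar whose strings describe the
parse trees of $G$, and then use the domains to select the trees with a
given yield. Suppose that every production of $G$ has the shape
$B\to x\alpha$ with $x\in N\cup T$ and $\alpha\in N^*$. This covers both
Greibach and Chomsky form.

\begin{definition}
List the inner nodes of a parse tree from left to right, placing each
node after its first subtree and before its other subtrees. For a node
at which production $p$ is applied, write the letter $\bar p$ if the
node is a first child, and the letter $p$ otherwise. The resulting
string is the \emph{code} of the tree.
\end{definition}

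We define a grammar $G'$ over these letters, with start symbol $S$. Its
non-terminals are those of $G$, together with the \emph{pairs} $[A,B]$,
$A,B\in N$, that occur in its productions. The pair $[A,B]$ means that we
are climbing the leftmost branch of a tree with root $A$ and have reached
$B$. For a terminal $a$, we let $[A,a]$ be another name for $A$; it does
not count as a pair. Each production $p=(B\to x\alpha)$ of $G$ gives the
productions
\begin{align}
[B,x]&\to p\,\alpha, \label{stop}\\
[A,x]&\to \bar p\,\alpha\,[A,B] \qquad\text{for every } A\in N.
\label{climb}
\end{align}
The grammar $G'$ is simple: it is in Greibach form, $p$ begins only one
production, and the productions that begin with $\bar p$ have different
left-hand sides.

\begin{lemma}
\label{l:codes}
In $G'$, each $A\in N$ generates exactly the codes of the parse trees of
$G$ with root $A$.
\end{lemma}
\begin{proof}
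We show that the two families of strings obey the same recursion. A
\emph{frame} of $A$ is a string
\[
\bar p_1\alpha_1\cdots\bar p_{k-1}\alpha_{k-1}\,p_k\alpha_k
\qquad (k\geq 1),
\]
where $p_i=(B_i\to B_{i-1}\alpha_i)\in P$, $B_0\in T$ and $B_k=A$.

A parse tree with root $A$ consists of its leftmost branch, which read
upwards is any such sequence $p_1,\ldots,p_k$, and an arbitrary parse
tree for each occurrence of a non-terminal in $\alpha_1\cdots\alpha_k$.
None of these occurrences is a first child. So the codes for $A$ are
exactly the strings obtained from a frame of $A$ by replacing each
occurrence of a non-terminal $C$ with a code for $C$.

In $G'$, we may order any derivation of a terminal string from $A$ so
that a pair is rewritten as soon as it appears. The derivation then
begins with $k-1\geq0$ uses of~(\ref{climb}) and one use of~(\ref{stop}):
\[
A=[A,B_0]\;\Rightarrow^{k-1}\;
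\bar p_1\alpha_1\cdots\bar p_{k-1}\alpha_{k-1}[A,B_{k-1}]
\;\Rightarrow\;
\bar p_1\alpha_1\cdots\bar p_{k-1}\alpha_{k-1}\,p_k\alpha_k .
\]
These steps are possible precisely when the last string is a frame of
$A$. So $A$ generates exactly the strings obtained from a frame of $A$ by
replacing each occurrence of a non-terminal $C$ with a string generated
by $C$.

Every frame contains a terminal of $G'$, so the inserted strings are
shorter than the result. The lemma follows by induction on length, for
all $A$ at once.
\qed
\end{proof}

We can now give the reduction. Part~(a) is Theorem~1 of~\cite{kmnw}.

\begin{theorem}
\label{t:hard}
Let $G$ be in Greibach or Chomsky form and let $s=s_1\cdots s_n\in T^+$.
There are a simple grammar $G'$, depending only on $G$, and domains
$D_1,\ldots,D_m$, computable in $O(|G|n)$ time, such that
\[
s\in L(G)\quad\text{iff}\quad L(G')\cap D_1\cdots D_m\neq\emptyset .
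\]
\begin{enumerate}
\item[(a)] For Greibach form, $m=n$ and $G'$ is computable in $O(|G|)$
time.
\item[(b)] For Chomsky form, $m=2n-1$ and $G'$ is computable in
$O(|N||G|)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
For $a\in T$, let $Q_a$ contain $p$ and $\bar p$ for every production $p$
whose right-hand side begins with $a$. Let $Q$ contain the remaining
letters. These sets are pairwise disjoint. We take as domains the factors
of
\[
R(s)=Q_{s_1}Q_{s_2}\cdots Q_{s_n}\ \text{ in (a)},\qquad
R(s)=Q_{s_1}\,Q\,Q_{s_2}\,Q\cdots Q\,Q_{s_n}\ \text{ in (b)}.
\]

By induction, the code of a tree with yield $w$ lies in $R(w)$. Indeed,
a root production $A\to a\alpha$, with $\alpha$ possibly empty, gives a
letter of $Q_a$ followed by the codes of the subtrees for $\alpha$. A
root production $A\to BC$ puts a letter of $Q$ between the codes of its
two subtrees and adds one bar, which does not affect membership in any
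of the sets. As $R(w)$ and $R(s)$ are disjoint for $w\neq s$, a tree has
yield $s$ iff its code lies in $R(s)$. The equivalence now follows from
Lemma~\ref{l:codes} with $A=S$.

Each domain is found by one pass over $P$. Each production of $G$ gives
$|N|+1$ productions that are at most one symbol longer, which proves the
bound in~(b). In~(a), no production has a pair as its left-hand side.
The productions~(\ref{climb}) therefore occur in no derivation of a
terminal string, and we build only the productions~(\ref{stop}), in
$O(|G|)$ time.
\qed
\end{proof}

For example, take the ambiguous, left-recursive grammar with productions
$p=(S\to SS)$ and $q=(S\to a)$. Then $G'$ is
\[
S\to q\mid\bar q\,[S,S],\qquad [S,S]\to p\,S\mid\bar p\,S\,[S,S].
\]
For $s=aaa$, the five domains alternate between $\{q,\bar q\}$ and
$\{p,\bar p\}$. The two solutions, $\bar q\,\bar p\,q\,p\,q$ and
$\bar q\,p\,\bar q\,p\,q$, are the codes of $(aa)a$ and $a(aa)$.

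\begin{corollary}
\label{c:hard}
From any context-free grammar $G$ one can compute in polynomial time a
simple grammar $G'$ of size $O(|G|^3)$ such that parsing a string of
length $n$ with $G$ reduces, in $O(|G|^2n)$ time, to one disentailment
test for $\CFG([X_1,\ldots,X_{2n-1}],G')$. Thus, under reductions that
are polynomial in the grammar and linear in $n$, disentailment for
simple, $LL(1)$, deterministic or unambiguous grammars is no easier than
general context-free parsing.
\end{corollary}
\begin{proof}
Convert $G$ to Chomsky form and apply Theorem~\ref{t:hard}(b).
\qed
\end{proof}

\begin{remark}
Doubling the number of variables changes a polynomial time bound only by
a constant factor. If exactly $n$ variables are wanted, as in Corollary~1
of~\cite{kmnw}, we can merge neighbours. In case~(b), the productions
that contain a letter $q\in Q$ have the shape $[A,B]\to qC\gamma$ with
$C\in N$, and every production $C\to r\delta$ of $G'$ has $r\notin Q$.
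Replace the former by $[A,B]\to(q,r)\,\delta\gamma$ for each of the
latter, where $(q,r)$ is a new terminal. The grammar remains simple, and
its strings are the old ones with each letter of $Q$ joined to its
successor. The $n$ domains are then
$Q_{s_1},Q\times Q_{s_2},\ldots,Q\times Q_{s_n}$. This is the
substitution step that our proof avoids, and it raises the size bound
in~(b) to $O(|N||G|^2)$.
\end{remark}

To conclude that the two problems are equally hard, one also needs the
converse reduction. Theorem~2 of~\cite{kmnw} sketches one that writes
each domain as a bitmap and builds a grammar of size $O(|G|+|T|^2)$. We
follow the same plan, but write each domain as a list.

\begin{theorem}
\label{t:converse}
Let $G=\langle N,T,P,S\rangle$ be any context-free grammar and let
$D_1,\ldots,D_n\subseteq T$. There are a context-free grammar $H$,
computable from $G$ in $O(|G|+|T|)$ time, and a string $s$, computable
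in $O(n|T|)$ time, such that $s\in L(H)$ iff
$L(G)\cap D_1\cdots D_n\neq\emptyset$.
\end{theorem}
\begin{proof}
Let $s=w_1\#\cdots w_n\#$, where $w_i$ lists the elements of $D_i$ and
$\#$ is a new terminal. To obtain $H$, replace every terminal $a$ in the
productions of $G$ by a new non-terminal $Y_a$. With two more new
non-terminals $E$ and $Z$, add
\[
Y_a\to ZY_a\mid aE,\qquad E\to ZE\mid\#,\qquad Z\to a\qquad(a\in T).
\]
Then $Y_a$ generates $T^*aT^*\#$. Each such string has a single $\#$, at
its end. Hence $Y_{a_1}\cdots Y_{a_k}$ derives $s$ iff $k=n$ and
$a_i\in D_i$ for all $i$. Finally, $s\in L(H)$ iff this holds for some
$a_1\cdots a_k\in L(G)$.
\qed
\end{proof}

\section{Conclusions}

The hardness of \CFG constraints over simple grammars rests on two facts
about parse trees in Chomsky form. Their in-order codes are generated by
a simple grammar, and the $i$-th letter of the yield can always be read
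at position $2i-1$ of the code. A Cartesian product of domains can
therefore fix the yield while leaving the tree free, and no conversion to
Greibach form is required.

\end{document}
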